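# The Exact Escape Region of Active Target Defense for a Turn-Limited, Accelerating Target at Speed Ratios up to 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defense of a retreating aircraft against a missile is studied as a differential game in which the aircraft's heading and speed are states. The aircraft has a bounded turning rate and accelerates toward its top speed through a first-order lag. The attacking and defending missiles have simple motion in the plane and equal speeds, normalized to one. Capture is pointwise, and ties go to the defender. The Game of Kind is solved for all positions and headings, provided the aircraft's top speed satisfies $\alpha\le 1/2$ and its initial speed is at least $\alpha^2/(1-\alpha^2)$. The aircraft survives if and only if one hard turn followed by straight flight lets the defender reach it no later than the attacker can. From every other state, a state-feedback law captures it in bounded time. Hence, against one attacker, the aircraft loses nothing by announcing its route. With two attacker–defender pairs this fails on an open set of positions and headings.

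## I. Introduction

An aircraft that has fired its weapons in a Beyond Visual Range (BVR) engagement must usually turn around while a hostile missile approaches. A wingman can assist by launching a defending missile. Whether that assistance suffices depends on the aircraft's heading and speed as well as on the positions of the three agents.

Active target defense has been analyzed mainly under the simple motion model of Isaacs [1], in which every agent turns instantaneously. For that model the escape region is bounded by a branch of a hyperbola, and state-feedback strategies are known on both sides of it [2]–[4]. Other work treats a non-maneuverable target [5], first-order missile models [6], linearized kinematics [7], and a target confined to a surface [8]. The idea of a rendezvous between target and defender appears in [9]. The reachable sets of a turn-limited vehicle are classical [10], [11], but they do not by themselves supply a feedback strategy for an adversary.

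Garcia, Casbeer, Tran, and Pachter [12] formulated a BVR conflict with an attack stage and a retreat stage. In the retreat stage they assume that the aircraft holds a constant heading known to the missiles. Their simulations add turning and acceleration constraints, which cause a noticeable loss of performance. They leave the analysis of the constrained aircraft to future work and observe that such models usually yield only open-loop numerical solutions.

This paper solves the Game of Kind for that aircraft against one attacker–defender pair, under the speed restrictions stated in the abstract. We know of no earlier exact barrier for this game with a turn-limited target. The difficulty is that the target may have two equally good escapes, one to each side, and the attacker cannot aim at both. With equally fast missiles, any loss of time by the attacker could be decisive. The central estimate shows that the target loses at least as much by postponing its turn as the attacker loses by hedging. This balance is not automatic, and a second pair of missiles can destroy it.

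Section II formulates the game and Section III gives its solution. Section IV treats several pairs of missiles. An example and conclusions occupy Sections V and VI. The proofs are in the appendices.

## II. The Retreat Conflict

The Target $T$, the Attacker $A$, and the Defender $D$ move in the plane. Let $n(\theta)=(\cos\theta,\sin\theta)$. The dynamics are

$$
\dot T=v\,n(\theta),\qquad \dot\theta=\omega u,\qquad \dot v=\frac{\alpha-v}{\tau},\qquad \dot A=z,\qquad \dot D=w, \tag{1}
$$

where $\omega,\tau>0$. The $T/D$ team chooses $u\in[-1,1]$ and $|w|\le1$, and the Attacker chooses $|z|\le 1$. As in the retreat simulation of [12], the speed command is held at its maximum. The case $v=\alpha$ is a Dubins vehicle. We assume throughout that

$$
0<\alpha\le\frac12,\qquad \frac{\alpha^2}{1-\alpha^2}\le v\le\alpha . \tag{2}
$$

Let $\mathcal X$ be the set of states $\xi=(T,\theta,v,A,D)$, with $\theta\in\mathbb R$, that satisfy (2). We abbreviate (1) as $\dot\xi=f(\xi,u,z,w)$.

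*Capture* means $A=T$, and *interception* means $A=D$.

- The team *wins* if it has a strategy under which capture cannot occur unless interception occurs at the same instant or earlier.
- The Attacker *wins* if it has a strategy that achieves capture in bounded time while keeping $|A-D|$ above a positive constant.

A win for the team thus protects the Target for every positive interception radius. A win for the Attacker survives all sufficiently small interception radii.

## III. The Game of Kind

### A. The Barrier Function

A *route* is a trajectory $\gamma$ of the Target generated from the current state by a measurable control. The function $t-|\gamma(t)-A|$ is strictly increasing and has a unique zero $t_\gamma$. This *intercept time* is the earliest time at which the Attacker could reach the route. The *intercept point* is $p_\gamma=\gamma(t_\gamma)$. Define

$$
J_\gamma=|p_\gamma-A|^2-|p_\gamma-D|^2,\qquad B(\xi)=\max_\gamma J_\gamma . \tag{3}
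$$

Thus $J_\gamma\ge0$ means that the Defender can reach the route no later than the Attacker can. By weak-* compactness of the controls, the maximum exists and $B$ is continuous. A maximizing route is called *optimal*. Routes that agree up to their intercept time are identified.

**Theorem 1.** *Assume (2), $A\ne T$, and $A\neq D$. Every optimal route consists of a full-rate turn through an angle of at most $\pi$ followed by a straight segment, either of which may be absent. There are at most two optimal routes. If there are two, they turn in opposite directions and $n(\theta)\cdot(D-A)<0$.*

*Proof.* See Appendix A.

Evaluating $B$ therefore requires only a scalar maximization over the signed turn angle in $[-\pi,\pi]$.

### B. Strategies

For an optimal route let $e=(p_\gamma-A)/t_\gamma$. Call the route *entering* if $\dot\gamma(t_\gamma)\cdot(D-A)\ge0$, and *leaving* otherwise.

**Theorem 2. Semipermeability.** *Assume (2), $A\ne T$, and $B(\xi)=0$. For all admissible $u$ and $w$ there is an admissible $z$ for which the directional derivative of $B$ along $f(\xi,u,z,w)$ is nonpositive. If $A=D$, take $z=w$. Otherwise choose $z$ as follows.*

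1. *If the optimal route is unique, take $z=e$.*
2. *If there are two optimal routes and both are leaving, take the reflection of $w$ in the direction of the orthogonal bisector of $\overline{AD}$.*
3. *In the remaining case, take*
$$z=\tfrac12(1+u)e_L+\tfrac12(1-u)e_R,$$
*where $e_L$ and $e_R$ belong to the left-turning and right-turning routes.*

*Proof.* See Appendix B.

Some of these responses use the team's current controls. The extremal aiming method of Krasovskii and Subbotin [13] removes that dependence. Let $\mathcal K=\{\xi\in\mathcal X:B(\xi)\le0\}$, and fix small positive parameters $\eta$, $r_1$, and $\Delta$. The Attacker's law has two phases.

*Approach.* Every $\Delta$ units of time, form the state $\xi^\eta$ by replacing $D$ with the virtual Defender
$$D^\eta=(1-\eta)D+\eta T.$$
Find a point $\xi^*\in\mathcal K$ nearest to $\xi^\eta$, and let $A^*$ be its Attacker component. Until the next sample, fly at unit speed in the direction $A^*-A$. If $A^*=A$, use the direction $T-A$.

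*Endgame.* From the first sample at which $|A-T|\le r_1$, use constant bearing:
$$z=v\,n(\theta)+\lambda\,\frac{T-A}{|T-A|},$$
where $\lambda>0$ makes $|z|=1$. This is a state feedback because $v$ and $\theta$ are states.

**Theorem 3. Solution of the Game of Kind.** *Consider (1) under assumption (2), from any initial state with $A\ne T$.*

1. *If $B\ge0$, the team wins with an open-loop strategy. The Target flies an optimal route, and the Defender joins it at the earliest opportunity and stays with it.*
2. *If $B<0$, the Attacker wins with the law above, for suitable $\eta,r_1,\Delta$ depending on the initial state. Capture takes at most three times the initial distance $|A-T|$.*

*Proof.* See Appendix B.

When the Target has room to finish its turn, the criterion takes a closed form.

**Corollary 1.** *Let $v=\alpha\le1/2$ and $R=\alpha/\omega$. Choose coordinates with $A=(-h,0)$, $D=(h,0)$, $h>0$, and suppose that $T=(x_0,y_0)$ has $x_0\le-\pi R$. The team wins if and only if*

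$$
\max_{|\chi|\le\arcsin\alpha}G(\chi)\ge0,\qquad
G(\chi)=n(\chi)\cdot T+h\sqrt{\alpha^2-\sin^2\chi}-R(\psi-\sin\psi), \tag{4}
$$

*where $\psi\in[0,\pi]$ is the angle between $n(\theta)$ and $n(\chi)$.*

*Proof.* See Appendix C.

Setting $R=0$ in (4) recovers the hyperbola of [2]–[4].

## IV. Several Attacker–Defender Pairs

Suppose that each Attacker $A_i$ is assigned its own Defender $D_i$, as in [12]. The team wins if it wins against every pair. Let $J^i_\gamma$ denote the quantity in (3) for pair $i$. A route is *announced* if the Target commits to it and all missiles know it.

**Theorem 4.** *Assume (2) and $A_i\ne T$ for all $i$.*

1. *For any number of pairs, the team wins on an announced route $\gamma$ if and only if $J^i_\gamma\ge0$ for all $i$.*
2. *For two pairs, constant speed $v=\alpha$, and any $\omega>0$, there is a nonempty open set of positions and headings from which every announced route loses, although the team wins by feedback.*

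*Proof.* See Appendix C.

Theorem 3 shows that announcing the route is harmless against one pair. Theorem 4 shows that this conclusion does not extend to two.

## V. Example

The retreat simulation of [12] has missile speed $3$, and the aircraft accelerates from $1$ to $1.5$. After normalization, $\alpha=1/2$ and $v=1/3$, so (2) holds. If its heading command is freely chosen and the heading error lies in $[-\pi,\pi]$, its first-order heading model gives $\omega=\pi/\tau_B$, where $\tau_B$ is the heading time constant.

To isolate the effect of turning, take $v=\alpha$ and $T=(x_0,0)$ with heading $\pi$, so that the Target flies directly at the Attacker. Then

$$
G(\chi)=x_0\cos\chi+h\sqrt{\alpha^2-\sin^2\chi}-R\bigl(\pi-|\chi|-\sin|\chi|\bigr). \tag{5}
$$

The right derivative at $\chi=0$ is $2R>0$, so the maximum occurs at two opposite values of $\chi$. For large $h$ the barrier lies at
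$$x_0=-\alpha h+\pi R+O(R^2/h),$$
whereas simple motion predicts $x_0=-\alpha h$. The error tends to $\pi R$ as the range grows.

For $\alpha=1/2$, $R=1$, and $h=20$, the barrier is at $x_0\approx-6.92$ instead of $-10$. The two intercept points are approximately $(0,\pm2.4)$.

## VI. Conclusion

Under (2), the escape region of a turn-limited, accelerating Target facing one pair of simple-motion missiles is exactly $\{B\ge0\}$. A preplanned turn secures this region, and a state-feedback law wins for the Attacker on its complement. The restrictions in (2) come from our estimates and are not claimed to be sharp. We have not solved the Game of Degree, the game with throttle control, or the feedback game with two pairs. Theorem 4 shows that the last of these needs more than a search over routes.

## Appendix A. Proofs for the Optimal Routes

Let $A\ne T$ and $A\ne D$. The quantity $J_\gamma$ is an increasing affine function of $(D-A)\cdot p_\gamma$. Hence the optimal intercept points lie on one line orthogonal to $D-A$. Take this line as $x=0$, with the $x$-axis passing through $A$ in the direction $D-A$. Let $h\ge0$ be the distance from $A$ to the line, and write $T=(x_0,y_0)$. Then

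$$
x(t_\gamma)\le0\ \text{ for every route, with equality exactly for the optimal routes.} \tag{6}
$$

Define
$$E(y)=\sqrt{h^2+y^2},\qquad L(t)=\int_0^t v,\qquad \Lambda(y)=L(E(y)).$$
A route that is at $(0,y)$ after flying a length $s$ is before, at, or after its intercept time according as $s<\Lambda(y)$, $s=\Lambda(y)$, or $s>\Lambda(y)$.

Since $v$ is nondecreasing, $\Lambda$ is convex, and $|\Lambda'|\le\alpha$. Since $v$ is concave, $L\dot v\le\alpha t\dot v\le\alpha^2$. Therefore
$$
\tfrac12(\Lambda^2)''=(v^2+L\dot v)E'^2+\frac{Lv}{E}(1-E'^2)\le2\alpha^2\le\tfrac12,
$$
and so

$$
\Lambda(y)^2-\tfrac12y^2\ \text{ is concave.} \tag{7}
$$

If $h=0$, the calculation holds for $y\neq0$ and $\Lambda^2$ is $C^1$, so (7) remains true. No intercept point has $y=0$ in that case.

For an optimal route ending at $(0,y)$ with heading $\theta_f$, put

$$
k=\Lambda'(y),\qquad \mu=\frac{\cos\theta_f}{1-k\sin\theta_f},\qquad q=(1,\mu k). \tag{8}
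$$

Then $q\cdot n(\theta_f)=\mu$ and $|\mu|\le(1-k^2)^{-1/2}$. In particular, $q$ makes an angle of at most $\pi/6$ with the positive $x$-axis. When $\cos\theta_f>0$,

$$
\tan\theta_f-\mu k=\frac{\sin\theta_f-k}{\cos\theta_f\,(1-k\sin\theta_f)} . \tag{9}
$$

**Lemma 1.** *An entering optimal route turns toward $q$ at full rate, through the smaller angle, until it points along $q$ or reaches its intercept point. After pointing along $q$ it flies straight. If it has a straight segment, then $\sin\theta_f=k$.*

*Proof.* Parametrize routes by arc length $s$. Let the optimal route $\gamma$ have length $\ell$. For this proof, redefine $\mu$ as the maximum of $\cos\theta/(1-k\sin\theta)$ along $\gamma$, and let $q=(1,\mu k)$. Since the route is entering, $\mu\ge0$. The function $g=\mu-q\cdot n(\theta)$ is nonnegative on $\gamma$ and vanishes somewhere on it.

Let $\hat\gamma$ turn at full rate toward $q$ through the smaller angle and then fly along $q$. Use hats for its quantities. The function $\hat g$ is nonincreasing, and $\hat g\le g$ on $[0,\ell]$. It therefore has a first zero $\tilde s\le\ell$.

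Put $Q(s)=s-ky(s)$, which is strictly increasing along any route. Integrating $\cos\theta=\mu Q'-g$ along both routes and using $x(\ell)=0$ gives

$$
\hat x(s)=\mu\bigl(\hat Q(s)-Q(\ell)\bigr)+\Bigl(\int_0^\ell g-\int_0^{\tilde s}\hat g\Bigr)-\int_{\tilde s}^{s}\hat g . \tag{10}
$$

The second and third terms are nonnegative for every $s$.

By (6), $\hat x\le0$ at the intercept time of $\hat\gamma$, while $\hat x(s)\to\infty$. Thus $\hat x(s_1)=0$ for some $s_1$ at or after that time. Then $s_1\ge\Lambda(\hat y(s_1))$, and convexity of $\Lambda$ gives $\hat Q(s_1)\ge Q(\ell)$. All three terms in (10) consequently vanish at $s_1$.

The second term shows that $g=\hat g$ on $[0,\tilde s]$ and $g=0$ on $[\tilde s,\ell]$. Hence $\gamma=\hat\gamma$ on $[0,\tilde s]$. If the initial heading is opposite to $q$, both turning directions give the same $\hat g$, and we choose the one used by $\gamma$.

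The third term leaves two possibilities. If $s_1=\tilde s$, then $Q(\tilde s)\ge Q(\ell)$, so $\tilde s=\ell$. Otherwise $s_1>\tilde s$ and $\hat g$ vanishes on $[\tilde s,s_1]$. The turn has then ended at $\tilde s$, and both routes continue along $q$.

In either case $\gamma=\hat\gamma$ on $[0,\ell]$ and $g(\ell)=0$. Thus $\mu$ agrees with (8). The last assertion follows from (9). $\square$

Suppose next that a leaving optimal route exists. On it, $x>0$ just before the intercept time. If at an earlier time it had both $x>0$ and $\cos\theta\ge0$, flying straight from there would violate (6). It follows that $x>0$ and $\cos\theta<0$ throughout $[0,t_\gamma)$.

Write $n(\theta)=(-\cos\vartheta,\sin\vartheta)$, with $\vartheta(0)=\delta\in(-\pi/2,\pi/2)$. Let $\gamma_\pm$ be the full-rate turns $\vartheta=\delta\pm\omega t$, and set
$$t_0=\frac{\pi/2-|\delta|}{\omega}.$$
The *short turn* is $\gamma_+$ if $\delta\ge0$, and $\gamma_-$ otherwise.

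On $[0,t_0]$, every route has $|\vartheta|\le|\delta|+\omega t$. Its $x$-coordinate therefore decreases and is at most that of the short turn. The short turn has $x(t_0)\le0$, since otherwise flying straight from time $t_0$ would violate (6). Hence every route meets $x=0$ by time $t_0$. Let $\gamma_\pm$ first do so at $(0,y_\pm)$, after lengths $\ell_\pm$. By (6), $\ell_\pm\le\Lambda(y_\pm)$.

Put $\Theta(s)=\omega L^{-1}(s)$, and define

$$
C(s)=\int_0^s\!\!\int_0^s\cos\min\bigl\{|\Theta(\sigma)-\Theta(\sigma')|,\tfrac\pi2\bigr\}\,d\sigma\,d\sigma',
\qquad
\Phi(y)=C(\Lambda(y))-|(0,y)-T|^2 .
$$

**Lemma 2.** *In this situation, $\Phi(y)+y^2/2$ is concave, $y_-<y_+$, and $\Phi(y_\pm)\ge0$. Every leaving optimal route is $\gamma_+$ or $\gamma_-$, and $\Phi$ vanishes at its endpoint.*

*Proof.* Differentiation shows that $C$ is increasing and that $s^2-C(s)$ is convex and nondecreasing. Convexity of $\Lambda$ and (7) now give the concavity assertion.

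The squared chord of a route of length $s$ is $\iint\cos(\theta(\sigma)-\theta(\sigma'))\,d\sigma\,d\sigma'$. When $\Theta(s)\le\pi/2$, this is at least $C(s)$, with equality only for a full-rate turn. This is an elementary case of Schur's chord comparison. Consequently $\Phi(y_\pm)\ge0$. At the endpoint $(0,y_*)$ of a leaving optimal route, the same comparison gives $\Phi(y_*)\le0$.

We claim that $y_-\le y_*\le y_+$. Since $|\dot\vartheta|\le\omega$ and $v$ is nondecreasing, every route satisfies, for $t\le t_0$,
$$
x_0-x(t)=\int_0^t v\cos\vartheta\ \ge\ \frac1\omega\left|\int_\delta^{\vartheta(t)}v\!\left(\frac{|\beta-\delta|}{\omega}\right)\cos\beta\,d\beta\right| .
$$
The right side is the depth $x_0-x$ at which a full-rate turn attains the heading $\vartheta(t)$. At equal depths, the heading of any route therefore lies between those of $\gamma_-$ and $\gamma_+$. Integrating $\tan\vartheta$ over depth proves the claim and shows that $y_-<y_+$.

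Strict concavity makes $\Phi$ positive on $(y_-,y_+)$. Hence $y_*\in\{y_-,y_+\}$ and $\Phi(y_*)=0$. Equality in the chord comparison identifies the route as a full-rate turn. $\square$

**Proof of Theorem 1.** Lemmas 1 and 2 give the shape of the optimal routes.

Suppose two distinct optimal routes turn in the same direction, or one of them does not turn. They agree until one begins a straight segment, at a point $Z$ and a length $s_0$ preceding both intercept times. By (7),
$$
F(y)=\bigl(s_0+|(0,y)-Z|\bigr)^2-\Lambda(y)^2
$$
is strictly convex. At the endpoint of the straight segment, $F=0$, and $F'=0$ because $\sin\theta_f=k$. Thus $F>0$ elsewhere. The other route passes through $Z$, so its endpoint satisfies $F\le0$. The endpoints must coincide, and equality of lengths makes the other route straight from $Z$ as well. This is a contradiction. There is therefore at most one optimal route in each turning direction.

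Finally, suppose there are two optimal routes and initially $\cos\theta\ge0$. Both are entering. By Lemma 1, both are graphs over $x$, and the left-turning route ends higher: $y_L>y_R$. Along that route, (9) gives $\sin\theta\le\sin\theta_f\le k$, and hence
$$y_L-y_0\le\Lambda(y_L)\Lambda'(y_L).$$
The reverse inequality holds at $y_R$. The strictly convex function $(y-y_0)^2-\Lambda(y)^2$ then has nonpositive derivative at $y_L$ and nonnegative derivative at $y_R$. This contradicts $y_L>y_R$. $\square$

## Appendix B. Proofs for the Game of Kind

For $A\ne T$, the implicit function theorem shows that $J_\gamma$ is $C^1$ in the state when the control is held fixed. Both $J_\gamma$ and its gradient are jointly continuous in the state and the control, with the weak-* topology on controls. By Danskin's theorem [14], each directional derivative of $B$ is the maximum of the corresponding derivatives of $J_\gamma$ over the optimal routes.

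Suppose now that $B=0$, $A\ne T$, and $A\ne D$. In the frame of Appendix A, $A=(-h,0)$ and $D=(h,0)$, with $h>0$. For an optimal route ending at $p=(0,y)$ at time $t=E(y)$, define

$$
e=\frac{(h,y)}t,\qquad \bar e=\frac{(-h,y)}t,\qquad c=v(t)\mu,\qquad a=\frac{t/h+c}{2},\qquad d=\frac{t/h-c}{2}.
$$

Since $|c|<1\le t/h$, both $a$ and $d$ are positive. Moreover,
$$q=ae-d\bar e,\qquad q\cdot\dot\gamma(t)=c=a-d.$$
Let $\iota=1$ for a left turn and $\iota=-1$ for a right turn. Writing $\perp$ for counterclockwise rotation by $\pi/2$, set
$$\Gamma=\iota\omega\,q\cdot(p-T)^\perp .$$
For a straight route, $\Gamma=0$ and either value of $\iota$ may be used.

**Lemma 3.** *The derivative $\dot J_\gamma$ along $f(\xi,u,z,w)$ satisfies*

$$
\frac d{2t}\,\dot J_\gamma=a(1-e\cdot z)-d(1-\bar e\cdot w)-(1-\iota u)\Gamma . \tag{11}
$$

*Moreover, $\Gamma\ge0$.*

*Proof.* Vary the state while keeping the route's control $u_\gamma$ fixed. Let $\delta\gamma$ be the resulting variation of $\gamma(t)$ at fixed time. Then
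$$
\delta p=\delta\gamma+\dot\gamma\,\delta t,\qquad
\delta t=e\cdot(\delta p-\delta A),\qquad
\delta J_\gamma=2t\bigl[\delta t-\bar e\cdot(\delta p-\delta D)\bigr].
$$
Using $q=ae-d\bar e$ and $q\cdot\dot\gamma=a-d$ yields

$$
\frac d{2t}\,\delta J_\gamma=q\cdot\delta\gamma-a\,e\cdot\delta A+d\,\bar e\cdot\delta D . \tag{12}
$$

Along $f$, the variation of the speed profile is $\dot v$. Integration by parts gives
$$
\delta\gamma=\dot\gamma(0)+\omega u(p-T)^\perp+\int_0^t\dot v\,n
=\dot\gamma(t)+\omega\int_0^t(u-u_\gamma)\,v\,n^\perp .
$$
On the turn, $u_\gamma=\iota$. On the straight segment, $q\cdot n^\perp=0$. Thus $q\cdot\delta\gamma=c-(1-\iota u)\Gamma$, which proves (11).

For an entering route, let $\varphi$ be the angle between its heading and $q$. By Lemma 1, $\varphi$ decreases at rate $\omega$ during the turn. Hence

$$
\Gamma=\omega|q|\int_0^t v\sin\varphi\ \ge\ v(0)\bigl(\mu-q\cdot n(\theta(0))\bigr)\ge0 . \tag{13}
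$$

For a leaving route, reflect the picture if necessary so that it is $\gamma_-$, which turns left. On a full-rate turn, $C'(\ell_-)=2(p-T)\cdot n(\theta_f)$. Therefore

$$
\Phi'(y_-)=-2(1-k\sin\theta_f)(y_--y_0+\mu kx_0)=2(1-k\sin\theta_f)\,\Gamma/\omega . \tag{14}
$$

Lemma 2 gives $\Phi'(y_-)>0$, and so $\Gamma>0$. $\square$

The next lemma compares the cost of hedging with the cost of postponing the turn.

**Lemma 4.** *Suppose there are two optimal routes, at least one of them entering. Let $m=1-e_L\cdot e_R$. Then $am\le2\Gamma$ for each route.*

*Proof.* By Theorem 1, the initial heading is $(-\cos\delta,\sin\delta)$ with $|\delta|<\pi/2$. Let the route under consideration end at $(0,y)$ at time $t$, and the other at $(0,y')$ at time $t'$. Put
$$Y=|y-y'|,\qquad \zeta=\frac{Y}{t+t'}.$$
Both routes start at $T$, so $\zeta\le\alpha$. Direct calculation gives
$$
m=\frac{Y^2-(t'-t)^2}{2tt'},\qquad
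2-m=\frac{(t+t')^2-Y^2}{2tt'},\qquad
m(2-m)=\frac{h^2Y^2}{(tt')^2}.
$$
Consequently

$$
\frac{mt}{2h}=\frac h{t'}\,\frac{\zeta^2}{1-\zeta^2}
=\frac{Y\sqrt{Y^2-(t'-t)^2}}{2t'(t+t')\sqrt{1-\zeta^2}} . \tag{15}
$$

*The route under consideration is leaving.* By reflection, take it to be $\gamma_-$. The other route is entering, so $t\le t_0\le t'$, and it coincides with $\gamma_+$ on $[0,t]$. Let $\bar y$ be the ordinate of $\gamma_+(t)$, and put

$$
S=\bar y-y_-=2\cos\delta\int_0^t v\sin\omega\sigma\,d\sigma .
$$

Then $0<S\le\omega t^2/2$ and $S\le2\alpha t\cos\delta$. Also,
$$Y\le S+\tfrac12(t'-t),\qquad t'-t\le Y,$$
where the second inequality holds because $E$ is 1-Lipschitz. It follows that

$$
Y\le2S,\qquad Y^2-(t'-t)^2\le\tfrac43S^2,\qquad \zeta\le S/t\le2\alpha\cos\delta . \tag{16}
$$

Since $c<0$, we have $a\le t/(2h)$. The last expression in (15), with $t'\ge t$ and $\zeta\le1/2$, gives

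$$
am\le\frac{2S^2}{3t^2}\le\frac{\omega S}{3}. \tag{17}
$$

We claim that $\Phi(\bar y)\ge0$.

- If $\delta\ge0$, then $\gamma_+$ is the short turn. It has not reached $x=0$ before time $t$, and its ordinate increases until it does. Thus $y_-<\bar y\le y_+$, and Lemma 2 applies.
- If $\delta<0$, then $\gamma_+(t)$ has $x\le0<x_0$. Hence $|(0,\bar y)-T|^2\le|\gamma_+(t)-T|^2=C(L(t))$. Furthermore, $E(\bar y)\ge t'-\alpha(t'-t)\ge t$. The claim follows because $C$ is increasing.

Concavity of $\Phi+y^2/2$ now gives
$$0\le\Phi(y_-+S)\le\Phi'(y_-)S-\tfrac12S^2.$$
Since $1-k\sin\theta_f\le3/2$, equation (14) yields $\Gamma\ge\omega S/6$. Together with (17), this proves $am\le2\Gamma$.

*The route under consideration is entering.* We first show that

$$
(\zeta/\alpha)^2\le\min\{1,\,2\cos\delta\}. \tag{18}
$$

If the other route is leaving, this follows from $\zeta\le\alpha$ and (16), with the two routes interchanged. If both are entering, they turn in opposite directions, each toward a vector within $\pi/6$ of the positive $x$-axis and each through the smaller angle. This forces $|\delta|\le\pi/6$, so (18) holds again.

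Here $0\le c\le\mu/2$ and $h\le\min\{t,t'\}$. By (15), (18), and (2),
$$
am\le\Bigl(1+\frac\mu2\Bigr)\frac{\zeta^2}{1-\zeta^2}\le v(0)\Bigl(2\cos\delta+\frac\mu2\Bigr).
$$
On the other hand, (13) gives
$$
\Gamma\ge v(0)\bigl[\cos\delta+\mu(1-k\sin\delta)\bigr]\ge v(0)\Bigl(\cos\delta+\frac\mu2\Bigr).
$$
Hence $am\le2\Gamma$. $\square$

**Proof of Theorem 2.** If $A=D$, every route is optimal and $\dot J_\gamma=2(p_\gamma-A)\cdot(w-z)$. The choice $z=w$ suffices. Otherwise apply (11).

In case 1, its first term vanishes and the other two are nonpositive.

In case 2, $e\cdot z=\bar e\cdot w$ for both routes. The right side of (11) is then at most $c(1-e\cdot z)$, which is nonpositive because $c<0$.

In case 3, $1-e\cdot z=(1-\iota u)m/2$ for each route. The right side is at most $\tfrac12(1-\iota u)(am-2\Gamma)$, which is nonpositive by Lemma 4. Danskin's theorem completes the proof. $\square$

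**Lemma 5.** *Let $\xi^*\in\mathcal K$ be nearest to $\xi\in\mathcal X$, and suppose $A^*\ne T^*$. Put $\nu=\xi-\xi^*$, with Attacker component $\nu_A$.*

1. *If $\nu_A\ne0$, then $-\nu_A$ makes an angle of at most $\pi/6$ with $T^*-A^*$.*
2. *For any unit vector $z$ minimizing $\nu_A\cdot z$, we have $\nu\cdot f(\xi^*,u,z,w)\le0$ for all admissible $u,w$.*

*Proof.* If $B(\xi^*)<0$, then $\nu=0$. Assume therefore that $B(\xi^*)=0$.

Let $\mathcal C$ be the cone of half-angle $\pi/6$ about $T^*-A^*$. Since $|p_\gamma-T^*|\le\alpha|p_\gamma-A^*|$, every vector $e$ lies in $\mathcal C$. Moving only the Attacker, with velocity $z$, changes each optimal $J_\gamma$ at a rate that is a negative multiple of $e\cdot z$. This follows from (12), or directly when $A^*=D^*$. In particular, moving $A^*$ toward $T^*$ strictly decreases $B$ to first order.

If a direction $b$ points into $\mathcal X$ and the derivative of $B$ along $b$ is negative, then $\xi^*+\varepsilon b\in\mathcal K$ for small $\varepsilon>0$. The nearest-point property gives $\nu\cdot b\le0$. By adding a small multiple of the strictly decreasing direction just found, the same conclusion holds when the derivative is nonpositive.

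Thus $\nu_A\cdot z\le0$ for all $z$ in the dual cone of $\mathcal C$. This gives $-\nu_A\in\mathcal C$ and proves part 1.

For given $u,w$, Theorem 2 supplies an admissible $z'$ with $\nu\cdot f(\xi^*,u,z',w)\le0$. Replacing $z'$ by a minimizer of $\nu_A\cdot z$ cannot increase this quantity. This proves part 2. $\square$

**Proof of Theorem 3.** Suppose $B\ge0$. On an optimal route, the Defender can join the Target no later than $t_\gamma$ and then remain with it. Capture is impossible before $t_\gamma$. At any capture instant, therefore, $A=T=D$.

Suppose $B<0$. Write $r=|A-T|$, with initial value $r_0$. By continuity, choose $\eta\in(0,1)$ so that initially $\xi^\eta\in\mathcal K$. The virtual Defender has speed at most one, so $\xi^\eta$ obeys (1). We choose $r_1<r_0$ below, and then take $\Delta$ sufficiently small.

*Approach.* Let $\rho_i$ be the distance from $\xi^\eta$ to $\mathcal K$ at sample $i$. The field $f$ is bounded and Lipschitz in the state. Compare the next sampled state with the current nearest point. Lemma 5 gives
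$$
\rho_{i+1}^2\le(1+K\Delta)\rho_i^2+K\Delta^2
$$
for a constant $K$, as long as that nearest point has $A^*\ne T^*$. Induction shows that the distance is $O(\sqrt\Delta)$ during this phase, over the time interval $[0,3r_0+1]$. For small $\Delta$ we have $r\ge r_1/2$ throughout the phase, so the condition $A^*\ne T^*$ persists.

By Lemma 5, the Attacker's heading is within $\pi/6+o(1)$ of the line of sight as $\Delta\to0$. Thus
$$\dot r\le\tfrac12-\tfrac{\sqrt3}2+o(1)\le-\tfrac13 .$$
The approach phase ends with $r\in[r_1/2,r_1]$ after a time of at most $3(r_0-r)$.

At any instant of this phase, let $p$ and $t$ be the intercept point and time of the straight route from the current state. They depend Lipschitz continuously on the state on bounded sets. Proximity to $\mathcal K$ implies $|p-D^\eta|\ge t-O(\sqrt\Delta)$. Moreover,
$$
p-D^\eta=(1-\eta)(p-D)+\eta(p-T),\qquad |p-T|\le t/2,\qquad t\ge2r/3 .
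$$
For small $\Delta$, these relations give

$$
|A-D|\ \ge\ |p-D|-t\ \ge\ \eta r/4 . \tag{19}
$$

*Endgame.* Let $r,p,t$ now denote their values at the start of this phase. Constant bearing keeps the direction of the line of sight fixed and closes the range at rate $\lambda\ge1-\alpha$. Capture therefore takes at most $2r$.

During that time the Target's velocity changes by $O(r)$, and so does the Attacker's. The constants depend only on $\alpha,\omega,\tau$. Comparison with uniform motion shows that capture occurs at time $t+O(r^2)$. It also shows that, at every elapsed time $\sigma$ up to capture,
$$|A(\sigma)-p|\le t-\sigma+O(r^2).$$
The Defender satisfies $|D(\sigma)-p|\ge|D(0)-p|-\sigma$. By (19),
$$
|A(\sigma)-D(\sigma)|\ge\eta r/4-O(r^2)\ge\eta r/8,
$$
provided $r_1$ was chosen small enough. Hence $|A-D|\ge\eta r_1/16$ throughout the play, and the total capture time is at most $3r_0$. $\square$

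## Appendix C. Proofs for the Closed Form and for Several Pairs

**Proof of Corollary 1.** In the coordinates of the corollary, $B\ge0$ exactly when some route has $x(t_\gamma)\ge0$. For $t\ge\psi/\omega$, every route satisfies

$$
n(\chi)\cdot\gamma(t)\le n(\chi)\cdot T+\alpha t-R(\psi-\sin\psi), \tag{20}
$$

with equality for the route that turns through $\psi$ to heading $\chi$ and then flies straight. Also,

$$
h\sqrt{\alpha^2-\sin^2\chi}\le\alpha E(y)-y\sin\chi, \tag{21}
$$

with equality exactly when $\sin\chi=\alpha E'(y)$.

If $B\ge0$, some route reaches a point $(0,y)$ at a time $t\le E(y)$. Since $x_0\le-\pi R$, we have $t\ge\pi/\omega$. Choosing $\sin\chi=\alpha E'(y)$ in (20) and (21) gives
$$G(\chi)\ge\alpha\bigl(E(y)-t\bigr)\ge0.$$

Conversely, suppose $G(\chi)\ge0$. The route that turns to heading $\chi$ finishes its turn in $x<0$. By (20) and (21), it crosses $x=0$ at a time $t\le E(y)-G(\chi)/\alpha$. It remains in $x\ge0$ afterward, so $B\ge0$. Now apply Theorem 3. $\square$

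**Proof of Theorem 4.** If all $J^i_\gamma\ge0$, each Defender joins the Target as in Theorem 3. If some $J^i_\gamma<0$, then $A_i$ flies straight to its intercept point $p$, arriving at time $t$. During that flight its distance from $D_i$ is at least $|p-D_i|-t>0$. This proves part 1.

For part 2, let $t_1=1/\omega$ and $h>(2\pi+1)R/\alpha$. Place
$$
A_2=(-h,0),\qquad D_2=(h,0),\qquad T=(x_1+R,0),
$$
with the Target at heading $\pi$ and $x_1<-\pi R$ to be chosen. Straight flight reaches $P=(x_1,0)$ at time $t_1$. Place
$$A_1=P+(t_1,0),\qquad D_1=P-(t_1,0).$$

Every intercept point of $A_1$ lies in the Apollonius disk $|p-T|\le\alpha|p-A_1|$. This disk meets the half-plane of points at least as close to $D_1$ as to $A_1$ only at $P$. Hence $J^1_\gamma\ge0$ exactly when the route is straight on $[0,t_1]$.

For such routes, the proof of Corollary 1 applies after time $t_1$. One of them has $J^2_\gamma\ge0$ exactly when $\max G_1\ge0$, where $G_1$ is (5) with $x_0$ replaced by $x_1$ and with $\alpha t_1=R$ subtracted. The choice of $h$ makes this maximum positive at $x_1=-\pi R$. It is strictly increasing in $x_1$ and tends to $-\infty$ as $x_1\to-\infty$. Choose $x_1$ so that it equals zero.

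As in Section V, the maximum is attained at $\pm\chi$ with $\chi>0$. Equality holds in the estimates from the proof of Corollary 1. The two corresponding routes therefore cross $x=0$ at $(0,\pm y)$ at time $E(y)$, where $\alpha E'(y)=\sin\chi$. In particular, $y>0$. After crossing, each route moves away from both coordinate axes.

Consider the following feedback strategy. The Target flies straight until $t_1$, when $D_1$ joins it. Meanwhile $D_2$ flies along the axis to $(h-t_1,0)$. At time $t_1$, the Target selects the route on the side of the axis opposite to $A_2$, choosing either side if $A_2$ is on the axis.

At that time, $A_2$ has abscissa at most $t_1-h<0$. Every point $Z$ of the selected route with $x\ge0$ satisfies
$$
|Z-A_2|\ge|Z-(t_1-h,0)|\ge|Z-D_2|,
$$
and the second inequality is strict when $x>0$. Since $y\ne0$,
$$|(0,\pm y)-(t_1-h,0)|>E(y)-t_1 .$$
Thus $A_2$ cannot reach the selected route by its crossing time. Its intercept point has $x>0$, so $B>0$ for the second pair at time $t_1$. By compactness of the set of possible positions of $A_2$, this positivity is uniform. The team then wins as in Theorem 3.

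Now translate $T$, $A_1$, and $D_1$ slightly to the left. The feedback strategy still wins, while $\max G_1<0$. Hence
$$\max_\gamma\min_i J^i_\gamma<0,$$
and every announced route loses. Finally, move $D_1$ slightly toward the Target. The last inequality persists by continuity, and $D_1$ now joins the Target strictly before $A_1$ can reach it. All the required inequalities are strict, so they hold on an open set of positions and headings. $\square$
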